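# The Risk-Optimal Wasserstein Ball for Gaussian Inverse Covariance Estimation Asymptotically Misses the Truth in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet and Si (2019) studied the radius that minimizes the expected Stein loss of the Wasserstein distributionally robust precision matrix estimator. For Gaussian data of fixed dimension $d$, they showed that this radius is negligible compared with the distance from the fitted distribution to the true one. We ask how much of this gap remains when $d$ and the covariance matrix vary arbitrarily with the sample size $n$. With probability tending to one, the distance still exceeds $1.01$ times the optimal radius. Their ratio diverges if $d/n\to0$, but not in general. If $d/n\to\infty$, the sharp asymptotic lower bound on the ratio is an explicit constant between $1.118$ and $1.120$, attained by covariance matrices with two distinct eigenvalues.

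## 1 Introduction

Nguyen, Kuhn and Mohajerin Esfahani [10] estimate a Gaussian precision matrix by optimizing the likelihood against the worst model in a Wasserstein ball around the fitted one. The radius of the ball, or uncertainty size, can be chosen in two ways. One can require the ball to contain the true distribution with a prescribed probability, or one can minimize the expected Stein loss.

Blanchet and Si [4] proved that these choices disagree when the dimension and the covariance matrix are fixed. The optimal radius $\rho_n$ has order $1/n$, whereas the distance $W_n$ from the center of the ball to the truth has order $n^{-1/2}$ [11]. Thus $W_n/\rho_n\to\infty$ in probability.

The estimator was designed, however, for dimensions comparable to $n$ or larger, where the small-radius expansion of [4] is not available. Our aim is to find how far its conclusion extends.

We prove a lower bound on $W_n/\rho_n$ for Gaussian data, with no assumption on the dimension or on the spectrum. It implies that the optimal ball contains the truth with probability tending to zero, uniformly over all such models. We also construct an example in which $W_n/\rho_n$ converges to a constant below $1.12$, and we show that this constant is the smallest possible when $d/n\to\infty$. A radius calibrated for coverage is therefore asymptotically too large in every case, but the excess can be less than 12 percent.

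The closest earlier result is that of [4]. Later papers give finite-sample covering radii [14] and a tuning rule [5] for related robust estimators, as well as limit laws for adversarial versions [13]. In other models, radii too small for coverage are known to suffice for inference and generalization [1, 3]. Random matrix estimates of Gaussian Wasserstein distances appear in [12], for well-conditioned covariances and $d/n\to c<1$. We are not aware of an earlier bound comparing $\rho_n$ with $W_n$ in growing dimension.

Section 2 states the result. Section 3 proves the lower bounds and Section 4 gives the example. The auxiliary results are proved in the appendix.

## 2 Basic Notions and Main Result

Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^d$, where $\Sigma_0\succ0$, and let $\hat\Sigma_n=n^{-1}\sum_k\xi_k\xi_k^T$. Write $\mathbb W_2$ for the Euclidean Wasserstein distance of order two. Let $\mathcal P_\rho$ be the set of centered Gaussian laws within distance $\rho$ of $\mathcal N(0,\hat\Sigma_n)$. The estimator of [10] is

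$$X_n^*(\rho)=\arg\min_{X\succ0}\Big\{-\log\det X+\sup_{\mathbb Q\in\mathcal P_\rho}\mathbb E^{\mathbb Q}[\xi^TX\xi]\Big\},$$

and its expected Stein loss is

$$R_n(\rho)=\mathbb E\big[\operatorname{tr}(X_n^*(\rho)\Sigma_0)-\log\det(X_n^*(\rho)\Sigma_0)-d\big].$$

The true law belongs to $\mathcal P_\rho$ exactly when $W_n\le\rho$, where by [6]

$$W_n^2=\mathbb W_2^2\big(\mathcal N(0,\hat\Sigma_n),\mathcal N(0,\Sigma_0)\big)=\operatorname{tr}\hat\Sigma_n+\operatorname{tr}\Sigma_0-2\operatorname{tr}\big[(\Sigma_0^{1/2}\hat\Sigma_n\Sigma_0^{1/2})^{1/2}\big].\tag{1}$$

Call $\rho>0$ *critical* if $R_n'(\rho)=0$. Every positive local or global minimizer is critical, and a ball of radius zero misses the truth almost surely. It is therefore enough to study critical radii, and we need not assume that the minimizer is unique.

**Theorem 1.** *Let $d\ge1$ and $\Sigma_0\succ0$ depend on $n$ in any way, and let $\rho_n$ be any critical radius. The following hold as $n\to\infty$, with the constant $\theta_*\in[1.118,1.120]$ defined in (2).*

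1. *$\mathbb P(W_n>1.01\,\rho_n)\to1$.*
2. *If $d/n\to0$, then $\rho_n/W_n=O_p(\sqrt{d/n})$.*
3. *If $d/n\to\infty$, then $\mathbb P(W_n>\theta\rho_n)\to1$ for every $\theta<\theta_*$.*
4. *For every sequence of dimensions with $d/n\to\infty$, there are matrices $\Sigma_0$ with two distinct eigenvalues for which $W_n/\rho_n\to\theta_*$ in probability.*

**Remark 1.** Put

$$\phi(y)=\int_0^y\big(1-\sqrt{(1-x)_+}\big)\,dx,\qquad w(c)=\frac4\pi\int_0^\infty\phi\Big(\frac c{1+t^2}\Big)\,dt.$$

The constant in the theorem is

$$\theta_*=\sqrt{2-\eta},\qquad \eta=\max_{c,\tau>0}\Big\{\frac{2c\tau}{1+\tau}-\tau w(c)\Big\}=\max_{c>0}\big(\sqrt{2c}-\sqrt{w(c)}\big)^2.\tag{2}$$

The best constant in part 1 lies in $[1.01,\theta_*]$. We do not determine it.

**Remark 2.** Since the sequences are arbitrary, part 1 is a uniform statement. For each $\delta>0$ there is an $n_0$ such that, for all $n\ge n_0$, all $d$ and all $\Sigma_0$,

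$$\mathbb P(W_n\le r)\ge\delta\quad\Longrightarrow\quad R_n\text{ is strictly increasing on }[r/1.01,\infty).$$

Indeed, that interval contains no critical radius, and $R_n(\rho)\to\infty$ as $\rho\to\infty$.

## 3 Proof of Theorem 1

We first derive constraints that criticality places on the sample spectrum. We then bound $W_n$ from below in terms of the same spectrum. A deterministic inequality connects the two.

### 3.1 Auxiliary Results

By rotation equivariance, take $\Sigma_0=\operatorname{diag}(\tau_1,\dots,\tau_d)$ with $\tau_1\ge\dots\ge\tau_d$. Write $\hat\Sigma_n=YY^T/n$, where $Y=\Sigma_0^{1/2}G$ and $G$ is a $d\times n$ standard Gaussian matrix. Multiplying $\Sigma_0$ by $t$ multiplies $W_n$ and all critical radii by $\sqrt t$.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\hat\Sigma_n$, with orthonormal eigenvectors $v_i$, and put $\sigma_i=v_i^T\Sigma_0v_i$. For $\ell\ge0$, let $U(\ell)$ be the root in $(0,1]$ of $(1-u)^2=\ell u$. In this notation the solution found in [10] reads as follows.

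**Lemma 1** (Theorem 3.1 in [10]). *For $\rho>0$ and any $\hat\Sigma_n\succeq0$,*

$$X_n^*(\rho)=\gamma\sum_iu_iv_iv_i^T,\qquad u_i=U(\gamma\lambda_i),$$

*where $\gamma>0$ is the unique solution of $\sum_iU(\gamma\lambda_i)=\gamma\rho^2$.*

In particular,

$$(d-n)_+\le\gamma\rho^2\le d.\tag{3}$$

So $R_n(\rho)\to\infty$ as $\rho\to\infty$. If $d>n$, then $\gamma$ is an eigenvalue of $X_n^*(\rho)$, and $R_n(\rho)\to\infty$ also as $\rho\to0$.

For $u,v\in[0,1]$ and $z>0$, define

$$s(u)=\frac{2u}{1+u},\qquad b(u)=\frac{2u^2}{1+u},\qquad j(u)=(2-u)b(u),$$

$$e_z(u)=\frac{(1-u)^2}{(1-u)^2+zu},\qquad K(u,v)=\frac{(1-v)^2}{1-uv}\Big(b(u)+\frac{u\,s(v)}{1+u}\Big),$$

with $K(u,1)=0$. Note that $e_z(U(\ell))=\ell/(\ell+z)$. We set $S=\sum_is(u_i)$ and fix $\zeta=5/16$.

The next result holds for every $n$ and $d$. Its second part uses an integration by parts of Stein–Haff type [7].

**Proposition 1.** *The function $R_n$ is finite and differentiable on $(0,\infty)$. At a critical radius,*

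$$\mathbb E\gamma=\mathbb E\Big[\frac{\gamma^2}S\sum_i\sigma_ib(u_i)\Big],\tag{4}$$

$$\mathbb E\Big[\frac\gamma S\sum_ij(u_i)\Big]\le\frac1n\mathbb E\Big[\frac{\gamma^2}S\sum_{i,l}\sigma_iK(u_i,u_l)\Big]+\frac7n\mathbb E\gamma.\tag{5}$$

**Lemma 2.** *For $u,v\in[0,1]$, with omitted arguments equal to $u$:*

- (a) $K(u,v)\le(1-e_\zeta(u))(1-b(v))$. *Taking $v=0$ gives* $b\le1-e_\zeta$.
- (b) $b\le1.04(1-e_\zeta)-0.04(1-e_4)$.
- (c) $u-j+q(1-b)\le(0.1+q)e_\zeta$ *for* $0\le q\le1/3$.
- (d) $0.95u-j+q(1-b)\le(0.078+1.1q)e_{1/2}$ *for* $0.25\le q\le0.47$.
- (e) $e_\zeta-e_{1/2}\le u/4$, $\ e_\zeta-e_1\le0.76u$, *and* $\ 0.27(e_\zeta-e_4)\le s-u$.

To bound $W_n$, we use the population quantities

$$F(\kappa)=\frac1n\sum_i\frac{\tau_i}{\tau_i+\kappa},\qquad H(t)=\frac1n\sum_i\frac{\tau_i^2}{\tau_i^2+t^2},$$

and the set of pairs

$$\mathcal A=\{(a,\,a^2-a^3/4):0<a\le1\}\cup\{(1,\eta)\}.$$

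**Lemma 3.** *We have $0.747\le\eta\le0.75$. The maximum in (2) is attained at a point $(c_*,\tau_*)$ with $c_*\tau_*/(1+\tau_*)<1$. For all $(a,\beta)\in\mathcal A$ and $\kappa>0$,*

$$\frac4\pi\int_0^\infty\phi(H(t))\,dt\ge\kappa\big(2aF(\kappa)-\beta\big).$$

The corresponding sample quantities are

$$f_n(z)=\frac1n\sum_i\frac{\lambda_i}{\lambda_i+z},\qquad Q_n(z)=\frac1n\sum_i\frac{\sigma_i}{\lambda_i+z}.$$

The relation between their limits is known for proportional dimensions and bounded spectra [9]. We need it without these assumptions.

**Proposition 2.** *Suppose that $\mathbb P(W_n^2\le Mn)\ge\delta$ for infinitely many $n$, where $M,\delta>0$ are fixed. Along a subsequence of these $n$, there is a function $f:(0,\infty)\to[0,1)$ such that, for every $z>0$:*

1. *$f_n(z)\to f(z)$ and $Q_n(z)\to f(z)/(1-f(z))$ in $L^1$.*
2. *$M\ge\dfrac{z\,(2af(z)-\beta)}{1-f(z)}$ for all $(a,\beta)\in\mathcal A$.*

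The last auxiliary result is deterministic.

**Proposition 3.** *Let $\mu$ be a finite measure on $[0,1]$ with $A=\int u\,d\mu>0$. Suppose that $f_\mu(z)=\int e_z\,d\mu<1$ for all $z>0$, and put $q_\mu(z)=zf_\mu(z)/(1-f_\mu(z))$. Assume that*

$$\int j\,d\mu\le q_\mu(\zeta)\int(1-b)\,d\mu,\tag{6}$$

$$\int s\,d\mu\le1.04\,q_\mu(\zeta)-0.04\,q_\mu(4),\tag{7}$$

*and that a number $M_0$ satisfies*

$$M_0\ge\frac{z\,(2af_\mu(z)-a^2+a^3/4)}{1-f_\mu(z)}\qquad\text{for all }z>0,\ 0<a\le1.\tag{8}$$

*Then $M_0\ge1.03A$.*

### 3.2 Development of the Lower Bounds

We treat the two extreme regimes first.

**Proof of part 2.** Let $V=GG^T/n$, so that $\|V\|=O_p(1)$. We simplify (5) using three facts.

- By definition, $K(u,v)\le b(u)+u\,s(v)$.
- Since $\gamma u_i\lambda_i=(1-u_i)^2\le1$, we have $\gamma\sum_i\sigma_iu_i\le\operatorname{tr}V^{-1}$.
- Since $j\ge us$ and $s$ is increasing, Chebyshev's sum inequality gives $\sum_ij(u_i)\ge S\gamma\rho_n^2/d$.

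Together with (4), these give

$$\frac{\rho_n^2}d\,\mathbb E\gamma^2\le\frac1n\mathbb E\big[\gamma(d+7+\operatorname{tr}V^{-1})\big].$$

Each diagonal entry of $V^{-1}$ has the law of $n/\chi^2_{n-d+1}$, so $\|\operatorname{tr}V^{-1}\|_{L^2}\le2d$ for large $n$. The Cauchy–Schwarz inequality now yields

$$\mathbb E\sum_iu_i\le\rho_n^2\|\gamma\|_{L^2}\le10d^2/n.$$

Put $m=\lceil d/2\rceil$. The $u_i$ increase with $i$, so $u_m\le(2/d)\sum_iu_i=O_p(d/n)$. Also $\lambda_m\le\|V\|\tau_m$. Hence

$$\rho_n^2=\frac{\lambda_mu_m}{(1-u_m)^2}\sum_iu_i=O_p(\tau_md^3/n^2).\tag{9}$$

The map $\xi\mapsto(\sqrt{\tau_m/\tau_i}\,\xi^{(i)})_{i\le m}$ is a contraction, so it does not increase Wasserstein distances. If $V_m$ is the leading $m\times m$ block of $V$, it follows that

$$W_n\ge\sqrt{\tau_m}\,\|V_m^{1/2}-I\|_F\ge\frac{\sqrt{\tau_m}\,\|V_m-I\|_F}{1+\|V\|^{1/2}}.$$

We claim that $m^2/(n\|V_m-I\|_F^2)=O_p(1)$. On subsequences with constant $m$, this follows from the central limit theorem for $V_{11}$. On subsequences with $m\to\infty$, it follows because $n\sum_{i<l\le m}V_{il}^2$ has mean $m(m-1)/2$ and variance $O(m^3)$; terms with disjoint indices are independent.

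Thus $1/W_n^2=O_p(n/(\tau_md^2))$. Multiplying by (9) proves part 2. ∎

**Proof of part 3.** When $d/n\to\infty$, the bounds (3) and $d-n\le S\le d$ turn (4) into

$$\mathbb E\sum_i\sigma_ib(u_i)=(1+o(1))\rho_n^2.\tag{10}$$

Rescale so that $\rho_n^2=n$. Suppose that $\theta>0$ and $\mathbb P(W_n\le\theta\rho_n)\ge\delta>0$ infinitely often, and apply Proposition 2 with $M=\theta^2$.

Fix $z>0$. For large $n$ we have $\gamma\ge d/n-1\ge\zeta/z$, and Lemma 2(a) gives

$$b(u_i)\le\frac\zeta{\gamma\lambda_i+\zeta}\le\frac z{\lambda_i+z}.$$

By (10), the limit $q=zf(z)/(1-f(z))$ of $z\,\mathbb EQ_n(z)$ is therefore at least one. The pair $(1,\eta)$ in Proposition 2 gives

$$\theta^2\ge(2-\eta)q-\eta z\ge\theta_*^2-\eta z.$$

Letting $z\downarrow0$ shows that $\theta\ge\theta_*$. ∎

**Proof of part 1.** Suppose that $\mathbb P(W_n\le1.01\rho_n)\ge\delta>0$ along a subsequence. By parts 2 and 3, we may assume that $d/n\to c\in(0,\infty)$. Rescale so that $\rho_n^2=n$, and apply Proposition 2 with $M=1.0201$.

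The functions $1$ and $\lambda/(\lambda+z)$, $z>0$, span a dense subspace of $C[0,\infty]$. Hence $n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to a deterministic measure $\mu_0$ of mass $c$ on $[0,\infty]$. Proposition 2 also gives $f(z)\le M/(2az)+a/2$ for every $a\in(0,1]$. So $f(z)\to0$ as $z\to\infty$, and $\mu_0$ has no mass at infinity.

By monotonicity, $\gamma$ converges in probability to the unique positive root $A$ of

$$A=\int U(A\lambda)\,d\mu_0(\lambda).$$

Let $\mu$ be the image of $\mu_0$ under $\lambda\mapsto U(A\lambda)$. Then $n^{-1}\sum_i\delta_{u_i}\to\mu$ weakly in probability, $\int u\,d\mu=A$, and $f_\mu(z)=f(z/A)$. In particular, (8) holds with $M_0=MA$.

Since $Q_n$ is decreasing and its limit is continuous,

$$\frac\gamma n\sum_i\sigma_i(1-e_z(u_i))=zQ_n(z/\gamma)\to q_\mu(z)$$

in probability. The convergence also holds in $L^1$. Indeed, $\gamma\le2c$ for large $n$, so the left side is dominated by the uniformly integrable sequence $zQ_n(z/(2c))$. Finally, the weight $n\gamma/S$ lies in $(0,1]$ and converges in probability to $A/\int s\,d\mu>0$.

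We can therefore pass to the limit in Proposition 1. Inequality (5) and Lemma 2(a) give (6). Equation (4) and Lemma 2(b) give (7). Proposition 3 then yields $MA\ge1.03A$, which contradicts $M=1.0201$. ∎

## 4 An Extremal Example

We now prove part 4 of Theorem 1. Let $d/n\to\infty$, take $(c_*,\tau_*)$ from Lemma 3, and set

$$k=\lfloor c_*n\rfloor,\qquad z_*=1-\frac{c_*\tau_*}{1+\tau_*}>0,\qquad\Sigma_0=\operatorname{diag}\Big(\tau_*I_k,\ \frac{z_*n}{d-k}I_{d-k}\Big).$$

The eigenvalues in the second block tend to zero, but together they carry a fixed share of the variance. For large $n$, the risk diverges at both ends of $(0,\infty)$, so a positive minimizer exists.

Split $G$ into the corresponding row blocks $G_1,G_2$, and let $V_k=G_1G_1^T/n$. The Marchenko–Pastur law (see [2]) states that $n^{-1}\operatorname{tr}[V_k(V_k+zI)^{-1}]$ converges in probability to the unique root $f_0(z)\in(0,1)$ of

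$$f_0=\frac{c_*}{1+z/(1-f_0)}.$$

**The radius.** Let $\Pi=Y(Y^TY)^{-1}Y^T$ be the projection onto the range of $\hat\Sigma_n$. We have

$$\frac{Y^TY}n=\tau_*\frac{G_1^TG_1}n+z_*\frac{G_2^TG_2}{d-k}.$$

Since $n/(d-k)\to0$, the last term differs from $z_*I_n$ by $o_p(1)$ in operator norm. The first diagonal block of $\Pi$ therefore has trace $n(f_0(z_*/\tau_*)+o_p(1))$. Substitution shows that $f_0(z_*/\tau_*)=1-z_*$. The second diagonal block has trace at most $n$.

Now $b(u_i)=1$ whenever $\lambda_i=0$, so

$$\frac1n\sum_i\sigma_ib(u_i)\ge\frac1n\operatorname{tr}[\Sigma_0(I-\Pi)]=\tau_*(c_*-1+z_*)+z_*+o_p(1)=1+o_p(1).$$

By (10) and Fatou's lemma, every sequence of critical radii satisfies $\liminf\rho_n^2/n\ge1$.

**The distance.** For $0<x<1$, we have $f_0(t^2)>x$ exactly when $c_*/(1+t^2/(1-x))>x$. Integrating over level sets gives

$$\frac4\pi\int_0^\infty f_0(t^2)\,dt=2c_*-w(c_*).$$

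Since $\sqrt\lambda=\frac2\pi\int_0^\infty\lambda(\lambda+t^2)^{-1}dt$, formula (1) and dominated convergence imply

$$\frac1n\mathbb E\,\mathbb W_2^2\big(\mathcal N(0,V_k),\mathcal N(0,I_k)\big)\to w(c_*).$$

Couple the first blocks of $\mathcal N(0,\hat\Sigma_n)$ and $\mathcal N(0,\Sigma_0)$ optimally, and draw the second block of the latter independently of everything else. This gives

$$\limsup\frac{\mathbb EW_n^2}n\le\tau_*w(c_*)+2z_*=2-\eta=\theta_*^2.$$

As a function of $G$, the distance $W_n$ is $\sqrt{\|\Sigma_0\|/n}$-Lipschitz; see Appendix A.4. The Gaussian Poincaré inequality therefore gives $W_n\le(\theta_*+o_p(1))\sqrt n$.

Thus $W_n/\rho_n\le\theta_*+o_p(1)$, and part 3 supplies the reverse inequality. This completes the proof of Theorem 1. ∎

## References

[1] W. Azizian, F. Iutzeler and J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*, 2023.

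[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

[3] J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability* 56, 2019.

[4] J. Blanchet and N. Si. Optimal uncertainty size in distributionally robust inverse covariance estimation. *Operations Research Letters* 47, 2019.

[5] R. Chen, V. A. Nguyen and H. Xu. SCOPE: Spectral concentration by distributionally robust joint covariance-precision estimation. arXiv:2511.14146, 2025.

[6] C. R. Givens and R. M. Shortt. A class of Wasserstein metrics for probability distributions. *Michigan Mathematical Journal* 31, 1984.

[7] L. R. Haff. An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis* 9, 1979.

[8] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

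[9] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 2011.

[10] V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani. Distributionally robust inverse covariance estimation: The Wasserstein shrinkage estimator. *Operations Research* 70, 2022. arXiv:1805.07194.

[11] T. Rippl, A. Munk and A. Sturm. Limit laws of the empirical Wasserstein distance: Gaussian distributions. *Journal of Multivariate Analysis* 151, 2016.

[12] M. Tiomoko and R. Couillet. Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions. arXiv:1903.03447, 2019.

[13] Y. Xie. Adversarially perturbed precision matrix estimation. arXiv:2601.06807, 2026.

[14] M.-C. Yue, Y. Rychener, D. Kuhn and V. A. Nguyen. A geometric unification of distributionally robust covariance estimators: Shrinking the spectrum by inflating the ambiguity set. arXiv:2405.20124, 2024.

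## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Proposition 1

The eigenvalues $x_i=\gamma u_i$ of the estimator satisfy

$$\rho/\sqrt d\le x_i^{-1/2}=\sqrt{\lambda_i}+\sqrt{u_i/\gamma}\le\sqrt{\lambda_i}+\rho,$$

so the risk is finite. Implicit differentiation gives $\ell U'(\ell)=-U(1-U)/(1+U)$. Consequently,

$$\frac{\partial x_i}{\partial\gamma}=b(u_i),\qquad\frac{\partial\gamma}{\partial\rho}=-\frac{2\rho\gamma^2}S.$$

The derivative of the loss with respect to $\rho$ is therefore

$$\sum_i\Big(\sigma_i-\frac1{x_i}\Big)\frac{\partial x_i}{\partial\rho}=2\rho\Big(\gamma-\frac{\gamma^2}S\sum_i\sigma_ib(u_i)\Big).$$

By (3) and $b\le s$, this is bounded uniformly in the sample on compact subsets of $(0,\infty)$. This proves differentiability and (4).

For (5), put $B_i=\gamma^2b(u_i)/S$ and $B=\sum_iB_iv_iv_i^T$. Keep $\rho$ fixed and write $\partial_i=\lambda_i\,\partial/\partial\lambda_i$, taken to be zero if $\lambda_i=0$. Differentiating the equation for $\gamma$ gives

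$$\partial_i\log\gamma=-\epsilon_i,\qquad\epsilon_i=\frac{u_i(1-u_i)}{(1+u_i)S}\in\Big[0,\frac{1-u_i}2\Big],$$

$$\partial_i\log u_l=-\frac{1-u_l}{1+u_l}(\mathbf 1_{l=i}-\epsilon_i)\in[-1,1/2].$$

The derivatives of $\log b$ and $\log s$ with respect to $\log u$ lie in $[0,2]$ and $[0,1]$, respectively. Hence

$$-\partial_iB_i\le(1+2+\tfrac12)B_i.\tag{A.1}$$

These formulas and $1-u_i\le\sqrt{d\lambda_i}/\rho$ also show that $\log\gamma$ and $\log S$ are Lipschitz in the singular values of $Y$. The even function $y\mapsto b(U(y^2))$ is Lipschitz, so it acts on the symmetric dilation of a matrix as a Lipschitz map in Frobenius norm. Thus $B$ is bounded and locally Lipschitz in $Y$, with derivatives of at most linear growth.

Gaussian integration by parts now shows that $\mathbb E\operatorname{tr}(Y^TBY)$ is the expected trace of the linear map

$$\Delta\mapsto\Sigma_0B\Delta+\Sigma_0\,DB[\Delta]\,Y\qquad\text{on }\mathbb R^{d\times n}.$$

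The first term has trace $n\sum_i\sigma_iB_i$. For the second, use the basis $v_i\tilde v_l^T$, where the $\tilde v_l$ are right singular vectors of $Y$. The nonzero singular values are almost surely distinct, and directions with $Y\tilde v_l=0$ contribute nothing.

In the remaining directions, the derivative of $\hat\Sigma_n$ is $\sqrt{\lambda_l/n}\,(v_iv_l^T+v_lv_i^T)$. For $i\ne l$ the eigenvalues are unchanged to first order, and the contribution is $\sigma_i\lambda_l(B_i-B_l)/(\lambda_i-\lambda_l)$. For $i=l$ it is $2\sigma_i\partial_iB_i$. Therefore

$$\mathbb E\sum_i(\sigma_i-\lambda_i)B_i=\frac1n\mathbb E\sum_i\sigma_i\Big(-2\partial_iB_i+\sum_{l\ne i,\ \lambda_l>0}\lambda_l\frac{B_i-B_l}{\lambda_l-\lambda_i}\Big).\tag{A.2}$$

Substituting $\gamma\lambda_i=(1-u_i)^2/u_i$ gives

$$\lambda_iB_i=\frac\gamma S\big(s(u_i)-j(u_i)\big),\qquad\lambda_l\frac{B_i-B_l}{\lambda_l-\lambda_i}=\frac{\gamma^2}SK(u_i,u_l).$$

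At a critical radius $\mathbb E\sum_i\sigma_iB_i=\mathbb E\gamma$, so the left side of (A.2) equals the left side of (5). The bound (A.1) and $K\ge0$ finish the proof. ∎

### A.2 Proof of Lemma 2

Write $D_z=(1-u)^2+zu$. We reduce the claims to the positivity on $[0,1]$ of the polynomials in the table below.

**(a)** The cases $u\in\{0,1\}$ and $v=1$ are immediate. Otherwise, with $N=2u(1-v)(u+v+uv)$,

$$\frac{K(u,v)}{1-b(v)}=\frac N{N+(1-u)(1+2u+2v+uv)}.$$

The claim is thus equivalent to

$$5(1+2u+2v+uv)-32(u+v+uv)(1-u-v+uv)\ge0.$$

For fixed $u+v$, the left side decreases in $uv$. So it suffices to take $v=u$, where it equals $P_1(u)$.

**(b)** The right side minus the left side is $u(1-u)P_2/((1+u)^2D_\zeta)$.

**(c), (d)** Both sides are affine in $q$, so it suffices to check the endpoints. In (c), the differences at $q=0$ and $q=1/3$ are

$$\frac{(1-u)P_3}{(1+u)D_\zeta}\qquad\text{and}\qquad\frac{(1-u)^2P_4}{3(1+u)D_\zeta}.$$

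In (d), the differences at $q=0.25$ and $q=0.47$ are $P_5/((1+u)D_{1/2})$ and $P_6/((1+u)D_{1/2})$.

**(e)** We have $e_\zeta-e_z=(z-\zeta)u(1-u)^2/(D_\zeta D_z)$. The three claims follow, in order, from

$$D_\zeta D_{1/2}-\tfrac34(1-u)^2=P_8\ge0,$$

$$D_\zeta D_1\ge(1-u)^2\big(1-\tfrac{11}{16}u+\tfrac{21}{16}u^2\big)\ge0.909(1-u)^2,$$

$$(1+u)D_\zeta-(1-u)=u\big(\tfrac5{16}-\tfrac{11}{16}u+u^2\big)\ge0.$$

Each row of the table records a division $P=(u-u_0)^2R+T$ with $T$ affine. All displayed coefficients are exact. The last column is a lower bound on $\min\{T(0),T(1)\}$.

| Polynomial | $u_0$ | Quotient $R$ | Bound on $T$ |
|---|---|---|---|
| $P_1=5-44u+101u^2-32u^4$ | $0.225$ | $96.14-14.4u-32u^2$ | $0.12$ |
| $P_2=0.165-0.915u+0.625u^2+2u^3$ | $0.3$ | $1.825+2u$ | $0.0007$ |
| $P_3=0.1-u+3.5875u^2-4.375u^3+2u^4$ | $0.21$ | $2.0146-3.535u+2u^2$ | $0.011$ |
| $P_4=0.3-3.0125u+9.125u^2-6u^3$ | $0.21$ | $6.605-6u$ | $0.008$ |
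| $P_5=0.103-1.178u+4.747u^2-8.172u^3+6.55u^4-2u^5$ | $0.23$ | $1.930029-5.4764u+5.63u^2-2u^3$ | $0.0004$ |
| $P_6=0.125-1.31u+5.055u^2-8.81u^3+6.99u^4-2u^5$ | $0.28$ | $P_7$ | $0.0003$ |
| $P_7=1.589832-5.366u+5.87u^2-2u^3$ | $0.73$ | $2.95-2u$ | $0.017$ |
| $P_8=0.25-1.6875u+3.78125u^2-3.1875u^3+u^4$ | $0.368$ | $1.841522-2.4515u+u^2$ | $0.0004$ |

The quotients for $P_3$ and $P_8$ have negative discriminant. The quotient for $P_5$ is decreasing, because its derivative has negative discriminant, and it equals $0.083629$ at $u=1$. The quotient for $P_6$ has its own row. The other quotients are positive on $[0,1]$ by inspection. ∎

### A.3 Proof of Lemma 3

The function $\phi$ is convex and satisfies

$$\phi(y)\ge py-p^2+p^3/3\qquad(y\ge0,\ 0\le p\le1),\tag{A.3}$$

with equality when $p=\phi'(y)$. For an integrable function $p:[0,\infty)\to[0,1]$, put

$$\Lambda_p(\tau)=\frac4\pi\int_0^\infty\frac{\tau^2p(t)}{\tau^2+t^2}\,dt,\qquad C_p=\frac4\pi\int_0^\infty\Big(p^2-\frac{p^3}3\Big)dt.$$

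To prove the inequality for a pair $(a,\beta)$, it suffices to find $p$ such that

$$C_p=\beta,\qquad\Lambda_p(\tau)\ge\frac{2a\tau}{1+\tau}\quad\text{for all }\tau>0.\tag{A.4}$$

One then integrates (A.3) with $y=H(t)$ and $p=p(t/\kappa)$.

The function $p(t)=a/(1+t^2)$ gives equality in (A.4) with $\beta=a^2-a^3/4$. Taking $a=1$ and $y=c\tau^2/(\tau^2+t^2)$ also gives $\tau w(c)\ge2c\tau/(1+\tau)-3/4$. Hence $\eta\le3/4$.

Since $0<w(c)<2c$, the maximum over $\tau$ in (2) occurs at $(1+\tau)^2=2c/w(c)$. Its value $(\sqrt{2c}-\sqrt{w(c)})^2$ is continuous in $c$ and tends to zero as $c\to0$. From $y-\phi(y)\le\min\{y,2/3\}$ we obtain $2c-w(c)\le2.1\sqrt c$, so its upper limit as $c\to\infty$ is below $0.56$. Direct integration gives $w(1)=2-16/(3\pi)$, and the value at $c=1$ exceeds $0.747$. Thus $\eta\ge0.747$, and a maximizer $(c_*,\tau_*)$ exists.

It remains to treat the pair $(1,\eta)$. We use a sign-change argument of the classical kind in [8]. Take

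$$p(t)=\phi'\Big(\frac{c_*\tau_*^2}{\tau_*^2+t^2}\Big),\qquad\psi(t)=p(t)-\frac1{1+t^2}.$$

The first-order conditions at $(c_*,\tau_*)$ say that

$$\Lambda_p(\tau)-\frac{2\tau}{1+\tau}=\frac{4\tau^2}\pi\int_0^\infty\frac{\psi(t)}{\tau^2+t^2}\,dt\tag{A.5}$$

vanishes at $\tau_*$, together with its derivative. Equality in (A.3) then gives $C_p=c_*\Lambda_p(\tau_*)-\tau_*w(c_*)=\eta$. The same two conditions give

$$\int_0^\infty\frac{\psi(t)\,L(t^2)}{(\tau_*^2+t^2)^2}\,dt=0\qquad\text{for every affine function }L.\tag{A.6}$$

For $r=t^2>0$, the sign of $\psi(t)$ is that of

$$g(r)=c_*\tau_*^2(1+r)^2-(\tau_*^2+r)(1+2r).$$

This polynomial has degree at most two, and $g(-1/2)>0$. By (A.6), it must change sign twice on $(0,\infty)$. So it has roots $0<r_1<r_2$ and is negative exactly between them.

For any $\tau>0$, the function $r\mapsto(\tau_*^2+r)^2/(\tau^2+r)$ is convex. Subtracting its affine interpolant at $r_1,r_2$ leaves a function that is nonpositive between the roots and nonnegative elsewhere. By (A.6), the integral in (A.5) is therefore nonnegative. This proves (A.4) for $(1,\eta)$.

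Finally, $g$ has a positive quadratic coefficient and a negative linear coefficient. These facts read $c_*\tau_*^2>2$ and $2c_*\tau_*^2<2\tau_*^2+1$, so $\tau_*>1$. Since $\eta=2c_*\tau_*^2/(1+\tau_*)^2$,

$$\frac{c_*\tau_*}{1+\tau_*}=\frac\eta2\Big(1+\frac1{\tau_*}\Big)<1.$$

This proves the lemma. ∎

### A.4 Proof of Proposition 2

**Step 1: resolvent identities.** Fix $z>0$. Let $g_i^T$ be the rows of $G$, and define

$$\Gamma_i=\frac1n\sum_{l\ne i}\tau_lg_lg_l^T,\qquad h_i=\frac zng_i^T(\Gamma_i+zI)^{-1}g_i,\qquad\bar h=1-\mathbb Ef_n(z).$$

The Schur complement formula gives $[(\hat\Sigma_n+zI)^{-1}]_{ii}=1/(z+\tau_ih_i)$. Hence

$$f_n(z)=\frac1n\sum_i\frac{\tau_ih_i}{z+\tau_ih_i},\qquad Q_n(z)=\frac1n\sum_i\frac{\tau_i}{z+\tau_ih_i}.\tag{A.7}$$

Given $\Gamma_i$, the variable $h_i$ has variance at most $2/n$. By rank-one interlacing, its conditional mean lies between $1-f_n(z)$ and $1-f_n(z)+1/n$. Replacing one observation changes $f_n(z)$ by at most $1/n$, so the Efron–Stein inequality gives $\operatorname{Var}f_n(z)\le1/n$. Therefore

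$$\mathbb Eh_i\le\bar h+1/n,\qquad\|h_i-\bar h\|_{L^2}\le4/\sqrt n.\tag{A.8}$$

Jensen's inequality in (A.7) now gives

$$\mathbb Ef_n(z)\le F\Big(\frac z{1+1/n-\mathbb Ef_n(z)}\Big).\tag{A.9}$$

**Step 2: a finite-sample bound on the distance.** The matrix $T=\Sigma_0^{1/2}\hat\Sigma_n\Sigma_0^{1/2}$ is a sample covariance matrix with population covariance $\Sigma_0^2$. Put $\bar H(t)=n^{-1}\mathbb E\operatorname{tr}[T(T+t^2I)^{-1}]$, which is less than one for $t>0$. By (1),

$$\frac{\mathbb EW_n^2}n=\frac4\pi\int_0^\infty\big(H(t)-\bar H(t)\big)\,dt.$$

Apply (A.9) to $\Sigma_0^2$. It shows that $\bar H(t)>x$ implies $H(t/\sqrt{1+1/n-x})>x$. For $0<x<1$, the set $\{\bar H>x\}$ thus has length at most $\sqrt{1-x}+n^{-1/2}$ times that of $\{H>x\}$. For $x\ge1$ it is empty. Integrating over $x$ gives

$$\int_0^\infty(H-\bar H)\,dt\ge\int_0^\infty\phi(H)\,dt-n^{-1/2}\int_0^\infty H\,dt.$$

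By Lemma 3, for all $(a,\beta)\in\mathcal A$ and $\kappa>0$,

$$\frac{\mathbb EW_n^2}n\ge\kappa\big(2aF(\kappa)-\beta\big)-2n^{-3/2}\operatorname{tr}\Sigma_0.\tag{A.10}$$

**Step 3: truncation.** Replace each $\tau_i$ by $\min\{\tau_i,L\}$, where $L=n^{1/4}$, and mark the resulting quantities with a tilde. This applies a contraction to both Gaussian laws, so $\tilde W_n\le W_n$.

For two $d\times n$ matrices $Y_1,Y_2$, coupling through a common standard Gaussian vector gives

$$\mathbb W_2\big(\mathcal N(0,Y_1Y_1^T/n),\mathcal N(0,Y_2Y_2^T/n)\big)\le\|Y_1-Y_2\|_F/\sqrt n.$$

So $\tilde W_n$ is $\sqrt{L/n}$-Lipschitz in $G$, and $\operatorname{Var}\tilde W_n\le L/n$ by the Gaussian Poincaré inequality. The hypothesis and Chebyshev's inequality imply $\mathbb E\tilde W_n^2/n\le M+o(1)$. Moreover,

$$\frac{\operatorname{tr}\tilde\Sigma_0}n\le(L+\kappa)\tilde F(\kappa),\qquad\tilde F(\kappa)\ge\frac L{L+\kappa}F(\kappa).$$

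Applying (A.10) to $\tilde\Sigma_0$, we obtain, for fixed $\kappa$ and $(a,\beta)$,

$$\limsup\ \kappa\big(2aF(\kappa)-\beta\big)\le M.\tag{A.11}$$

**Step 4: negative moments.** Take $a=1/5$ and $\kappa_0=25M$ in (A.11). Then $F(\kappa_0)\le1/4$ for large $n$. So at most $n/2$ of the $\tau_l$ exceed $\kappa_0$, and the others sum to at most $n\kappa_0/2$.

Let $p$ be the projection of $g_i$ onto the orthogonal complement of $\{g_l:l\ne i,\ \tau_l>\kappa_0\}$. Then $|p|^2$ is chi-squared with at least $n/2$ degrees of freedom. The variable

$$Z=\frac{p^T\Gamma_ip}{|p|^2}=\frac1n\sum_{l\ne i,\ \tau_l\le\kappa_0}\tau_l\frac{(g_l^Tp)^2}{|p|^2}$$

is independent of $p$ and satisfies $\|Z\|_{L^2}\le\kappa_0$. Since $p^Tg_i=|p|^2$, the Cauchy–Schwarz inequality gives

$$\frac1{h_i}\le\frac n{|p|^2}\Big(1+\frac Zz\Big).$$

Hence $\|1/h_i\|_{L^2}$ is bounded, uniformly in $i$ and in large $n$. By (A.8), $\bar h$ is bounded away from zero.

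**Step 5: passage to the limit.** Put $\bar Q=n^{-1}\sum_i\tau_i/(z+\tau_i\bar h)$, so that $\bar h\bar Q=F(z/\bar h)$. Termwise comparison in (A.7) gives

$$|\mathbb Ef_n(z)-\bar h\bar Q|\le\frac{4\bar Q}{\sqrt n},\qquad\mathbb E|Q_n(z)-\bar Q|\le\bar Q\max_i\mathbb E\frac{|h_i-\bar h|}{h_i}=O\Big(\frac{\bar Q}{\sqrt n}\Big).$$

The first inequality shows that $\bar Q$ is bounded. By Helly's theorem, the monotone functions $\mathbb Ef_n$ converge pointwise along a subsequence. Their limit $f$ is less than one by Step 4. The two inequalities above and $\operatorname{Var}f_n(z)\le1/n$ prove part 1.

Finally, $z/\bar h\to\kappa=z/(1-f(z))$ and $F(z/\bar h)\to f(z)$. The ratio $F(\kappa)/F(z/\bar h)$ tends to one, so $F(\kappa)\to f(z)$. Part 2 now follows from (A.11). ∎

### A.5 Proof of Proposition 3

Write $q=q_\mu(\zeta)$ and $x=f_\mu(\zeta)=q/(q+\zeta)$. Since $A>0$, inequality (6) gives $q>0$. We consider four ranges of $q$.

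**Case 1: $q\le1/12$.** Let $c\ge x$ be the total mass of $\mu$. Since $u^2\le j(u)(1+3u)/4$, the Cauchy–Schwarz inequality and (6) give

$$A^2\le qc(c+3A)/4.$$

This forces $A<c/5$, and hence $A^2\le0.4qc^2$.

Take $z=2c/(5A)\ge2$. Then $e_z(u)\ge1-zu$, so $f_\mu(z)\ge0.6c$. With $a=f_\mu(z)$, inequality (8) gives $M_0\ge zf_\mu(z)^2/(1-f_\mu(z))$. Therefore

$$\frac{M_0}A\ge\frac{0.144c^3}{A^2(1-0.6c)}\ge\frac{0.36x}{q(1-0.6x)}=\frac{0.36}{\zeta+0.4q}>1.04.$$

**Case 2: $1/12\le q\le1/4$.** Put $r=0.1+q$. Lemma 2(c) and (6) give $A\le rx$. By Lemma 2(e),

$$f_\mu(1)\ge y:=x(1-0.76r)>0.15.$$

Use (8) with $z=1$ and $a=y$. With $N=\zeta+0.76rq$, we get

$$\frac{M_0}A\ge\frac{y^2(1+y/4)}{(1-y)rx}\ge1.03\cdot\frac qr\cdot\frac{(1-0.76r)^2}N.$$

As functions of $q$, both $q/r$ and $1-0.76r$ are positive and concave. Also $1/N$ is log-concave, because $NN''>0.47>0.21>(N')^2$. The expression multiplying $1.03$ is thus log-concave, and its minimum occurs at an endpoint. Its values at $q=1/12$ and $q=1/4$ exceed $1.038$ and $1.015$, respectively.

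**Case 3: $1/4\le q\le0.47$.** Put $r=0.082+1.16q$, so that $0.95r\ge0.078+1.1q$. Lemma 2(d) and (6) give $A\le rf_\mu(1/2)$. Lemma 2(e) gives $x-f_\mu(1/2)\le A/4$. Thus

$$f_\mu(1/2)\ge y:=\frac x{1+r/4}=\frac q{q+N},\qquad N=\zeta+\frac{r(q+\zeta)}4.$$

Use (8) with $z=1/2$ and $a=4y/3<1$. The function $f\mapsto(2af-a^2+a^3/4)/(f(1-f))$ is increasing on $[y,1)$, so

$$\frac{M_0}A\ge\Big(\frac89+\frac{16}{27}y\Big)\frac q{2rN}.$$

The right side is again log-concave in $q$. Indeed, $q/r$ is concave, and $1/N$ is log-concave because $NN''>0.18>0.15>(N')^2$. Also $q/N$ is concave, since $N',N''>0$ and $qN'<N$. Finally, $y$ is an increasing concave function of $q/N$, so the first factor is concave.

The values of the right side at $q=1/4$ and $q=0.47$ exceed $1.0406$ and $1.0301$, respectively.

**Case 4: $q\ge0.47$.** Now $x\ge0.6$. Put $y=f_\mu(4)$. By (7) and Lemma 2(e),

$$A\le1.04q-0.27x+\Big(0.27y-\frac{0.16y}{1-y}\Big).$$

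The term in parentheses is at most $(\sqrt{0.27}-0.4)^2<0.015$, so $A\le1.04q-0.147$. Inequality (8) with $z=\zeta$ and $a=1$ gives $M_0\ge1.25q-15/64$. Hence

$$M_0-1.03A\ge0.1788q-0.083>0.$$

In all four cases $M_0\ge1.03A$. ∎
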